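# THE KANZOW–SCHWARTZ REGULARIZATION WITH A RANDOM CORNER: EXACT PENALIZATION AND EXISTENCE OF MULTIPLIERS WITHOUT MPEC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization by Kanzow and Schwartz replaces each complementarity constraint of an MPEC by an L-shaped set with a re-entrant corner at $(t,t)$. Limits of its KKT points are M-stationary under MPEC-CPLD, but even for linear data there may be no KKT points at all. We show that this defect is caused by the position of the corner. If the corners of the $q$ constraints are drawn uniformly from a cube, the $\ell_1$-penalty function of the regularized constraints is exact with probability at least $1-2qu(1+\ln(1/u))$, where $u\le1$ is an explicit multiple of the reciprocal penalty parameter. This holds for arbitrary continuous data on a compact set, and the failure probability is sharp up to an absolute constant. As a consequence, for continuously differentiable data and almost every corner, each local minimizer of the regularized problem is a KKT point, provided that the remaining constraints satisfy the Guignard condition there. After almost every rescaling of the complementarity functions, each strict local minimizer of the MPEC that satisfies MPEC-CPLD is a limit of KKT points with explicit multiplier bounds. For polynomial data, one deterministic choice of the corner provides multipliers for all small $t$.

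**Key Words:** Mathematical programs with complementarity constraints, regularization method, exact penalty function, Lagrange multipliers, isolation lemma, M-stationarity.

## 1 Introduction

We consider the mathematical program with complementarity constraints (MPEC)

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ h(x)=0,\ \ G(x)\ge0,\ \ H(x)\ge0,\ \ G_i(x)H_i(x)=0\ \ \forall i=1,\dots,q. \tag{1}$$

Unless stated otherwise, $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^q$ are continuously differentiable. We call the constraints of (1) without the products the *base system*.

Kanzow and Schwartz [11] relax the products to $\min\{G_i(x),H_i(x)\}\le t$ and write this condition as a smooth inequality. Limits of KKT points of their regularized problems are M-stationary under MPEC-CPLD, whereas the method by Scholtes [18] yields C-stationary points in general.

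This result is useful only if the KKT points exist. The smooth inequality has a vanishing gradient at the corner $(G_i,H_i)=(t,t)$, and the existence results we know of are the following:

- Local minimizers of the regularized problems are KKT points under MPEC-LICQ, or under MPEC-CPLD if they are assumed to avoid the corners [11], see also [10].
- Lämmel and Shikhman [13] describe the same feasible set by disjunctive constraints. They show that the corners are avoided near nondegenerate minimizers, a notion that includes MPEC-LICQ.
- Dussault et al. [6] observe that multipliers may be missing in general. They prove instead the existence of specially structured approximate stationary points.

Under MPEC-LICQ, however, every local minimizer of (1) is strongly stationary. Existence is therefore unsettled in precisely the situation for which M-stationarity is needed.

The aim of this paper is to answer the following question: *does it matter where the corner is placed?* Nothing distinguishes the point $(t,t)$, since a change of the units of $G_i$ and $H_i$ moves it. We place the $i$-th corner at $(r_i,s_i)$ and obtain these results:

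- For continuous data on a compact set, the $\ell_1$-penalty function of the regularized constraints is exact for most corners. The failure probability has a universal bound, which is sharp up to an absolute constant (Theorem 4.3 and Proposition 4.5).
- For almost every corner, each local minimizer of the regularized problem at which the base system satisfies the Guignard constraint qualification is a KKT point (Theorem 5.2). No MPEC-tailored constraint qualification is needed.
- For almost every scaling, each strict local minimizer of (1) that satisfies MPEC-CPLD is a limit of KKT points, with multipliers at most $k^2/t_k$ for the regularized constraints (Theorem 5.4). Existence and convergence thus hold under the same constraint qualification.
- For polynomial data and small $t$, the second result holds for one explicit corner of the form $(t,\dots,t)+o(t)$ (Theorem 5.5).

Perturbation is a familiar remedy for degeneracy. Scholtes and Stöhr [19] use Sard's theorem to show that MPEC-LICQ is generic for sufficiently smooth data, and Gfrerer [8] perturbs right-hand sides within an active set method. Our results leave the MPEC unchanged, and they hold even where the regularized problems violate every constraint qualification for an open set of corners (Example 5.3). Several relaxation parameters also appear in [7], where they control the shape of the feasible set. For the unshifted product penalty, exactness is tied to strong stationarity [15].

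We borrow two ideas. The first is Clarke's use of the value function to obtain multipliers for almost all right-hand sides [5]. The second is the isolation argument of Mulmuley, Vazirani and Vazirani [14], see also Beier and Vöcking [3], in which all random parameters but those of one index are frozen. The main new ingredient is the planar estimate in Lemma 4.2.

The paper is organized as follows. Section 2 collects constraint qualifications, and Section 3 introduces the movable corner. Section 4 treats exact penalization, and Section 5 derives the existence of multipliers. We close with some remarks in Section 6.

We write $a_+=\max\{a,0\}$ and $e=(1,\dots,1)$, and $B_\varepsilon(x)$ denotes a closed ball. Measures and null sets are those of Lebesgue.

## 2 Preliminaries

### 2.1 Constraint Qualifications for Standard Nonlinear Programs

Consider a system $g(x)\le0$, $h(x)=0$ with feasible set $Y$. At $x\in Y$, the *Guignard constraint qualification* (GCQ) holds if the tangent cone and the linearized cone have the same polar. By Farkas' lemma, multipliers then exist for every function that is differentiable at $x$ and has a local minimum over $Y$ there.

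The *constant positive-linear dependence condition* (CPLD) at $x$ concerns families of gradients of active inequalities and of equalities. Whenever such a family admits a nontrivial vanishing combination at $x$ with nonnegative coefficients for the inequalities, it has to be linearly dependent in a neighbourhood of $x$. We use two known facts.

**Proposition 2.1.** *Let a continuously differentiable system satisfy CPLD at $x^*\in Y$. Then:*

*(a) GCQ holds at all points of $Y$ near $x^*$.*

*(b) There is a $\kappa>0$ with $\operatorname{dist}(x,Y)\le\kappa\|(g(x)_+,h(x))\|_\infty$ for all $x$ near $x^*$.*

Part (a) holds since CPLD persists at nearby feasible points and implies GCQ [2]. Part (b) is proved in [9] under a condition that is weaker than CPLD by [1].

### 2.2 Stationarity and Constraint Qualifications for MPECs

Let $X$ be the feasible set of (1) and $Z$ that of the base system. For $x\in Z$, put
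$$\operatorname{res}(x):=\max_i\min\{G_i(x),H_i(x)\}.$$
Given $x^*\in X$, we partition $\{1,\dots,q\}$ into $I_{0+}$, $I_{00}$ and $I_{+0}$ according to the signs of $(G_i(x^*),H_i(x^*))$.

The point $x^*$ is *M-stationary* if, at $x^*$,
$$\nabla f+\sum\lambda_i\nabla g_i+\sum\mu_i\nabla h_i-\sum\gamma_i\nabla G_i-\sum\nu_i\nabla H_i=0,$$
where $\lambda\ge0$, $\lambda^Tg(x^*)=0$, $\gamma_i=0$ on $I_{+0}$, $\nu_i=0$ on $I_{0+}$, and each $i\in I_{00}$ satisfies $\gamma_i,\nu_i>0$ or $\gamma_i\nu_i=0$.

*MPEC-LICQ* and *MPEC-CPLD* are linear independence and CPLD, respectively, for the active gradients of the system
$$g\le0,\quad h=0,\quad G_i=0\ (i\in I_{0+}\cup I_{00}),\quad H_i=0\ (i\in I_{+0}\cup I_{00}).$$
MPEC-CPLD always holds for affine constraints.

**Lemma 2.2.** *Let $x^*$ be a local minimizer of (1) at which MPEC-CPLD holds. Then there are $\varepsilon,L>0$ such that, at every $x\in Z\cap B_\varepsilon(x^*)$, the base system satisfies GCQ and*
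$$f(x)\ge f(x^*)-L\operatorname{res}(x). \tag{2}$$

*Proof.* For $J\subseteq I_{00}$, let $X_J\subseteq X$ be defined by the base system, with the constraints on $G_i$ $(i\in I_{0+}\cup J)$ and on $H_i$ $(i\in I_{+0}\cup(I_{00}\setminus J))$ turned into equalities. These systems and the base system have the same active gradients at $x^*$ as the system in MPEC-CPLD, with additional sign restrictions. Hence they satisfy CPLD, and Proposition 2.1 (a) gives the first claim.

For $x\in Z$ near $x^*$, choose $J=\{i\in I_{00}\mid G_i(x)\le H_i(x)\}$. The violation of the constraints of $X_J$ at $x$ is then $\operatorname{res}(x)$. As there are finitely many $J$, Proposition 2.1 (b) gives $\operatorname{dist}(x,X)\le\kappa\operatorname{res}(x)$ for some $\kappa$. A nearest point $y\in X$ is close to $x^*$, so $f(y)\ge f(x^*)$. The local Lipschitz continuity of $f$ now yields (2). □

## 3 Regularization

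### 3.1 Regularization by Kanzow and Schwartz

The method from [11] uses the continuously differentiable function
$$\varphi(a,b)=\begin{cases}ab,&\text{if }a+b\ge0,\\-\tfrac12(a^2+b^2),&\text{if }a+b<0.\end{cases}$$
It minimizes $f$ over $Z$ subject to $\varphi(G_i(x)-t,H_i(x)-t)\le0$ for all $i$. The convergence result reads as follows.

**Theorem 3.1** ([11, Theorem 4.1]). *Let $t_k\downarrow0$, and let $x^k$ be KKT points of the regularized problems with $x^k\to x^*$. If MPEC-CPLD holds at $x^*$, then $x^*$ is M-stationary.*

### 3.2 Regularization with a Movable Corner

For a *corner* $c=(r,s)\in\mathbb R^q\times\mathbb R^q$, put
$$\Phi_i(x;c):=\varphi(G_i(x)-r_i,\ H_i(x)-s_i).$$
We denote by NLP$(c)$ the program
$$\min f(x)\quad\text{s.t.}\quad x\in Z,\quad\Phi_i(x;c)\le0\ \ \forall i=1,\dots,q,$$
where $x\in Z$ stands for the base system. Its feasible set $X(c)$ grows with each component of $c$ and contains $X$ if $c\ge0$. The original method corresponds to $c=te$.

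The active indices at $x\in X(c)$ split into $I_\Phi^{0+}$, $I_\Phi^{00}$ and $I_\Phi^{+0}$ according to the signs of $(G_i(x)-r_i,H_i(x)-s_i)$. We have
$$\nabla\Phi_i(x;c)=\begin{cases}(H_i(x)-s_i)\nabla G_i(x),&i\in I_\Phi^{0+},\\0,&i\in I_\Phi^{00},\\(G_i(x)-r_i)\nabla H_i(x),&i\in I_\Phi^{+0}.\end{cases}\tag{3}$$
The multiplier of $\Phi_i$ is denoted by $\delta_i$.

**Remark 3.2.** Let $w=(w^G,w^H)>0$. Apply the original method to the equivalent MPEC with the functions $G_i/w_i^G$ and $H_i/w_i^H$. The resulting problem has the feasible set $X(tw)$. By (3), its active gradients are positive multiples of those of NLP$(tw)$, so the KKT points agree as well. Since rescaling preserves MPEC-CPLD and M-stationarity, Theorem 3.1 holds for NLP$(t_kw)$.

Because $\varphi(a,b)_+=a_+b_+$, the $\ell_1$-penalty function of the regularized constraints is
$$F_\rho(x;c):=f(x)+\rho\sum_{i=1}^q(G_i(x)-r_i)_+(H_i(x)-s_i)_+.$$

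The following MPEC is taken from [17]. It appears as `scholtes4` in the numerical results of [11], among the problems for which feasibility was hard to reach.

**Example 3.3.** Consider
$$\min x_1+x_2-x_3\quad\text{s.t.}\quad x_3\le4x_1,\quad x_3\le4x_2,\quad0\le x_1\perp x_2\ge0.$$
The constraints are affine, and the origin is the unique minimizer.

Let $r,s>0$. At a KKT point of NLP$(r,s)$, the multipliers of the first two constraints satisfy $\lambda_1+\lambda_2=1$. Adding the first two components of the stationarity equation gives
$$\delta(\partial_1\Phi+\partial_2\Phi)=2+\gamma+\nu>0,$$
where $\gamma,\nu\ge0$ belong to the sign constraints. Thus $\Phi$ is active away from the corner, say $x_1=r$ and $x_2>s$.

Then $\gamma=\nu=0$ and $(\lambda_1,\lambda_2)=(\frac34,\frac14)$. Both inequalities are therefore active, which forces $x_2=r>s$ and $\delta=2/(r-s)$. The other case is symmetric. Hence:

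- For $r=s$, there is no KKT point.
- For $r\ne s$, the only KKT point is $\max\{r,s\}\cdot(1,1,4)$, with $\delta=2/|r-s|$.

In both cases, $\max\{r,s\}\cdot(1,1,4)$ is a global minimizer, since $f\ge-2\min\{x_1,x_2\}$ on $Z$.

For $r=s=t$ and $a>0$, the point $(t+a)(1,1,4)$ gives $F_\rho=-2t-2a+\rho a^2$. This lies below the optimal value $-2t$ for small $a$, however large $\rho$ is. ◇

## 4 Exactness Properties

Throughout this section, $S$ is a nonempty compact set, and $f,G,H$ are only assumed to be continuous on $S$. We put
$$W_\rho(c):=\min_{x\in S}F_\rho(x;c).$$
This function is locally Lipschitz continuous and nonincreasing in each component.

We call $F_\rho(\cdot;c)$ *exact on $S$* if all its minimizers over $S$ satisfy $\Phi(x;c)\le0$. In that case they are precisely the minimizers of $f$ over $\{x\in S\mid\Phi(x;c)\le0\}$.

The corners for which some minimizer violates the $i$-th constraint form a Borel set. Indeed, the corners for which some minimizer satisfies $G_i\ge r_i+1/k$ and $H_i\ge s_i+1/k$ form a closed set for each $k$.

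### 4.1 Exactness for a Random Corner

Define
$$\omega(u):=u\,(1+\ln(1/u))\qquad(0<u\le1).$$
We need the one-sided maximal inequality of Riesz [16] in the following form.

**Lemma 4.1.** *Let $\alpha$ be nonincreasing and right-continuous on $[r_0,\infty)$, with values in an interval of length $\Delta$. Put*
$$D(r):=\sup_{r'>r}\frac{\alpha(r)-\alpha(r')}{r'-r}.$$
*Then, for each $\lambda>0$, the set $\{D>\lambda\}$ is relatively open and has measure at most $\Delta/\lambda$.*

*Proof.* Each $r$ in this set has an endpoint $r'>r$ with $\alpha(r)-\alpha(r')>\lambda(r'-r)$. Since $\alpha$ is lower semicontinuous, the same endpoint serves a neighbourhood of $r$. Hence the set is relatively open, and finitely many endpoints serve a given nonempty compact subset $C$.

Start at $\min C$, pass to its endpoint, take the first point of $C$ at or beyond that endpoint, and repeat. This covers $C$ by finitely many disjoint intervals $[r,r')$. On each of them, $\alpha$ drops by more than $\lambda$ times the length. So $C$ has measure at most $\Delta/\lambda$. □

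The next lemma deals with a single pair and an arbitrary objective function.

**Lemma 4.2.** *Let $F,G,H:S\to\mathbb R$ be continuous, let $\rho>0$, and put*
$$W(r,s):=\min_{x\in S}\big\{F(x)+\rho(G(x)-r)_+(H(x)-s)_+\big\}.$$
*Suppose that $\underline W\le W\le\underline W+\Delta$ on a square $[r_0,r_1]\times[s_0,s_1]$ of side $\ell$, and that $u:=\Delta/(\rho\ell^2)\in(0,1]$. Let $E$ be the set of those $(r,s)$ in the square for which some minimizer satisfies $G(x)>r$ and $H(x)>s$. Then $E$ has area at most $2\ell^2\omega(u)$.*

*Proof.* With $\min\emptyset=\infty$, define
$$\alpha(r):=\begin{cases}\min\big\{\underline W+\Delta,\ \min\{F(x)\mid x\in S,\ G(x)\le r\}\big\},&r_0\le r<r_1,\\\underline W,&r\ge r_1.\end{cases}$$
Define $\beta(s)$ in the same way from $H$, $s_0$ and $s_1$. Points with $G(x)\le r$ or $H(x)\le s$ are not penalized, so
$$\underline W\le W(r,s)\le\min\{\alpha(r),\beta(s)\}\qquad\text{on }[r_0,r_1)\times[s_0,s_1).\tag{4}$$
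Thus $\alpha$ and $\beta$ take values in $[\underline W,\underline W+\Delta]$ and are nonincreasing. They are right-continuous because $S$ is compact. We discard the null set on which $r=r_1$ or $s=s_1$.

Let $(r,s)\in E$, and let $x$ be a corresponding minimizer. Put
$$r':=\min\{G(x),r_1\}>r,\qquad s':=\min\{H(x),s_1\}>s,$$
$$y:=F(x)+\rho\,(G(x)-r')(H(x)-s').$$
Then $y\ge W(r',s')\ge\underline W$ and $y\ge F(x)$.

We claim that $\alpha(r')\le y$. If $r'=r_1$, this follows from $\alpha(r')=\underline W$. Otherwise $r'=G(x)$, and $\alpha(r')\le F(x)$. Likewise, $\beta(s')\le y$. Moreover,
$$W(r,s)=F(x)+\rho\,(G(x)-r)(H(x)-s)\ge y+\rho\,(r'-r)(s'-s).$$
Together with (4), this gives
$$0<\rho\,(r'-r)(s'-s)\le\min\{\alpha(r),\beta(s)\}-\max\{\alpha(r'),\beta(s')\}.\tag{5}$$

Now consider $E_1:=\{(r,s)\in E\mid\alpha(r)\le\beta(s)\}$, and let $D$ be as in Lemma 4.1. For $(r,s)\in E_1$, inequality (5) implies
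$$s'-s\le D(r)/\rho\qquad\text{and}\qquad\beta(s')<\alpha(r).$$
If also $(r,\tilde s)\in E_1$, then $\beta(\tilde s)\ge\alpha(r)>\beta(s')$, and therefore $\tilde s<s'\le s+D(r)/\rho$. Hence the section of $E_1$ at $r$ has diameter at most $\min\{\ell,D(r)/\rho\}$.

By Fubini's theorem and Lemma 4.1, the area of $E_1$ is at most
$$\int_{r_0}^{r_1}\min\Big\{\ell,\frac{D(r)}\rho\Big\}\,dr=\int_0^\ell\big|\{r\in[r_0,r_1]\mid D(r)>\rho z\}\big|\,dz\le\int_0^\ell\min\Big\{\ell,\frac\Delta{\rho z}\Big\}\,dz=\ell^2\omega(u).$$
The part of $E$ on which $\beta(s)\le\alpha(r)$ is treated symmetrically. □

We can now prove the main result of this section.

**Theorem 4.3.** *Let $f,G,H$ be continuous on a nonempty compact set $S$, and let $c$ be uniformly distributed on the cube $c^0+[0,\ell]^{2q}$. Let $\rho,\Delta>0$ satisfy*
$$W_\rho(c^0)-W_\rho(c^0+\ell e)\le\Delta\qquad\text{and}\qquad u:=\frac\Delta{\rho\ell^2}\le1.$$
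*Then*
$$\mathbb P\big(F_\rho(\cdot;c)\text{ is not exact on }S\big)\le2q\,\omega(u).$$
*If $\Phi(x;c^0)\le0$ for some $x\in S$, the first assumption holds for all $\rho$ as soon as $\Delta\ge\max_Sf-\min_Sf$.*

*Proof.* By monotonicity, $W_\rho$ takes values in an interval of length $\Delta$ on the cube. Fix an index $i$ and the values $(r_j,s_j)$ for all $j\ne i$. The function
$$F:=f+\rho\sum_{j\ne i}(G_j-r_j)_+(H_j-s_j)_+$$
does not depend on $(r_i,s_i)$. Lemma 4.2, applied to $F,G_i,H_i$, shows that some minimizer violates the $i$-th constraint with conditional probability at most $2\omega(u)$. Integrating over the frozen values and summing over $i$ proves the estimate.

The last statement follows from $W_\rho\ge\min_Sf$ and $W_\rho(c^0)\le f(x)$. □

Near a minimizer of the MPEC, the quantity $\Delta$ shrinks with the cube.

**Corollary 4.4.** *Let $S\subseteq Z$ be compact, let $x^*\in S\cap X$, and suppose that (2) holds on $S$ with some $L>0$. Let $c$ be uniformly distributed on $[t,2t]^{2q}$, where $t>0$, and let $K\ge3$. Then, for $\rho=KL/t$, the function $F_\rho(\cdot;c)$ is exact on $S$ with probability at least $1-6q(\ln K)/K$.*

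*Proof.* We have $W_\rho(te)\le f(x^*)$. For $x\in S$ and $z:=(\operatorname{res}(x)-2t)_+$, inequality (2) gives
$$F_\rho(x;2te)\ge f(x^*)-2Lt-Lz+\rho z^2\ge f(x^*)-2Lt-\frac{L^2}{4\rho}\ge f(x^*)-3Lt.$$
Hence Theorem 4.3 applies with $\ell=t$, $\Delta=3Lt$ and $u=3/K$. Finally, $\omega(3/K)\le3(\ln K)/K$ because $\ln3>1$. □

### 4.2 Sharpness of the Estimate

The factor $q$, the logarithm and the constant $2$ in Theorem 4.3 are all needed.

**Proposition 4.5.** *Let $t,\ell,\Delta>0$ and $c^0=te$.*

*(a) For every $q$ and every $u\in(0,1]$, there are data satisfying the assumptions of Theorem 4.3 for which exactness fails with probability $1-(1-\omega(u))^q$.*

*(b) For $q=1$ and $u=1/N$ with $N\in\mathbb N$, there are such data for which exactness fails with probability at least $u\,(2\ln(1/u)-1)$.*

*Proof.* (a) Put $T:=t+\ell$. Let $S\subset\mathbb R^q$ consist of the origin and the unit vectors, and take
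$$G_i(x)=H_i(x)=Tx_i,\qquad f(x)=\Delta\Big(1-\sum_ix_i\Big).$$
The last statement of Theorem 4.3 applies. Almost surely, the origin is the only feasible point. The $i$-th unit vector has the penalized value $\rho(T-r_i)(T-s_i)$. Thus exactness fails if and only if $(T-r_i)(T-s_i)\le u\ell^2$ for some $i$. These $q$ events are independent, and each has probability $\omega(u)$.

(b) Put $x_j:=t+j\ell/N$ and $S:=\{0,x_1,\dots,x_N\}$. Take
$$G(x)=H(x)=x,\qquad f(0)=\Delta,\qquad f(x_j)=\Delta(1-j/N).$$
Again the last statement of Theorem 4.3 applies. For $j=1,\dots,N$, let
$$E_j:=\{(r,s)\in[t,x_j)^2\mid(x_j-r)(x_j-s)\le\ell^2/N^2\}.$$
On $E_j$ we have $x_{j-1}\le\max\{r,s\}<x_j$, so these sets are disjoint. The best feasible value there is $f(x_j)+\Delta/N$. The point $x_j$ is infeasible, and its penalty is at most $\rho\ell^2/N^2=\Delta/N$. Hence exactness fails on $E_j$.

The probability of $E_j$ is $(1+2\ln j)/N^2$. Summation and the inequality $\ln N!\ge N\ln N-N$ complete the proof. □

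By part (a), the worst failure probability equals $\min\{1,q\omega(u)\}$ up to an absolute constant. In other words, to guarantee a failure probability of at most $\eta\le\frac12$ for all data, a penalty parameter of order
$$\frac q\eta\,\ln\Big(\frac q\eta\Big)\,\frac\Delta{\ell^2}$$
is necessary and sufficient. By part (b), the constant $2$ cannot be lowered.

## 5 Existence of Multipliers

We return to continuously differentiable data. Theorem 4.3 will be applied to $S=Z\cap B$, where $B$ is a closed ball.

### 5.1 Multipliers for Almost Every Corner

The following lemma reads off the multipliers from the gradient of the penalized value function.

**Lemma 5.1.** *Let $S=Z\cap B$. Suppose that $F_\rho(\cdot;c)$ is exact on $S$ and that $W_\rho$ is differentiable at $c$. Let $x\in\operatorname{int}B$ minimize $f$ over $X(c)\cap B$, and let the base system satisfy GCQ at $x$. Then $x$ is a KKT point of NLP$(c)$ with $0\le\delta_i\le\rho$ for all $i$.*

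*Proof.* By exactness, $W_\rho(c)=f(x)$. Put $I:=I_\Phi^{0+}\cup I_\Phi^{00}$ and
$$\theta_i:=-\frac{\partial W_\rho}{\partial r_i}(c)\quad(i\in I),\qquad\theta_i:=-\frac{\partial W_\rho}{\partial s_i}(c)\quad(i\in I_\Phi^{+0}).$$
These numbers are nonnegative by monotonicity.

For $i\in I$, lowering $r_i$ by $\tau>0$ raises $F_\rho(x;c)$ by $\rho\tau(H_i(x)-s_i)$. Hence it raises $W_\rho$ by at most this amount. The same argument applies to $s_i$ for $i\in I_\Phi^{+0}$, and we obtain
$$\theta_i\le\rho\,(H_i(x)-s_i)\quad(i\in I),\qquad\theta_i\le\rho\,(G_i(x)-r_i)\quad(i\in I_\Phi^{+0}).$$
In particular, $\theta_i=0$ for $i\in I_\Phi^{00}$. In view of (3), there are numbers $\delta_i\in[0,\rho]$, vanishing outside $I_\Phi^{0+}\cup I_\Phi^{+0}$, with
$$\sum_{i=1}^q\delta_i\nabla\Phi_i(x;c)=\sum_{i\in I}\theta_i\nabla G_i(x)+\sum_{i\in I_\Phi^{+0}}\theta_i\nabla H_i(x).$$

Next, we let the corner follow the point. Obtain $c(y)$ from $c$ by replacing $r_i$ with $G_i(y)$ for $i\in I$, and $s_i$ with $H_i(y)$ for $i\in I_\Phi^{+0}$. Then $c(x)=c$. Every $y\in Z$ near $x$ lies in $B$ and satisfies $\Phi(y;c(y))\le0$. Consequently,
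$$\psi(y):=f(y)-W_\rho(c(y))\ge0=\psi(x).$$
The function $\psi$ is differentiable at $x$, with
$$\nabla\psi(x)=\nabla f(x)+\sum_{i=1}^q\delta_i\nabla\Phi_i(x;c).$$
Since $x$ is a local minimizer of $\psi$ over $Z$, GCQ supplies the multipliers of the base system. □

**Theorem 5.2.** *For every MPEC (1), there is a null set $\mathcal N\subset\mathbb R^{2q}$ such that the following holds for all $c\notin\mathcal N$ and all local minimizers $x$ of NLP$(c)$:*

*(a) The point $x$ is a local minimizer of $F_\rho(\cdot;c)$ over $Z$ for some $\rho>0$.*

*(b) If the base system satisfies GCQ at $x$, then $x$ is a KKT point of NLP$(c)$.*

*Proof.* Fix a closed ball $B$ with $S:=Z\cap B\ne\emptyset$, and put
$$U:=\{c\mid X(c)\cap B\ne\emptyset\}.$$
This set is closed, and it is stable under increasing the components of $c$.

The points $c\in U$ with $c-\tau e\notin U$ for all $\tau>0$ form a Borel set that meets each line parallel to $e$ at most once. Hence they form a null set. Every other point of $U$ lies in a cube $c^0+[0,\ell]^{2q}$ with rational $c^0\in U$ and rational $\ell>0$.

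On such a cube, Theorem 4.3 applies with $\Delta=1+\max_Sf-\min_Sf$ for all large $\rho$, and its bound tends to zero as $\rho\to\infty$. Thus, for almost every $c\in U$, there is a $\rho\in\mathbb N$ such that $F_\rho(\cdot;c)$ is exact on $S$. By Rademacher's theorem, all $W_\rho$ with $\rho\in\mathbb N$ are differentiable at almost every $c$.

Let $\mathcal N$ be the union of these exceptional sets over all balls with rational centre and radius. A local minimizer $x$ of NLP$(c)$ minimizes $f$ over $X(c)\cap B$ for one such ball with $x\in\operatorname{int}B$. For $c\notin\mathcal N$, exactness gives (a), and Lemma 5.1 gives (b). □

The assumption in (b) is automatically satisfied if $g,h,G,H$ are affine. It cannot be dropped, since NLP$(c)$ locally reduces to the base system wherever no $\Phi_i$ is active.

In [11], multipliers are obtained by proving GCQ for the regularized problem. The next example shows that Theorem 5.2 cannot be proved in this way, and that $\mathcal N$ has to depend on $f$.

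**Example 5.3.** Let $k\ge6$. We use a $C^k$ function $\chi$ that attains every value in $[0,1]$ at a point where its derivatives of orders $1,\dots,k$ vanish. Such functions go back to Whitney [20].

For an explicit one, choose an integer $b>3^k$. Map the points $\sum_j2\epsilon_j3^{-j}$, $\epsilon_j\in\{0,1\}$, of the Cantor set to $\sum_j\epsilon_jb^{-j}$, and fill the gaps with rescaled copies of one smooth step function. On the gaps of length $3^{-j}$, the derivatives of orders $1,\dots,k$ are $O((3^k/b)^j)$. This gives a $C^k$ function whose derivatives vanish on the Cantor set. The sum of $b-1$ copies in separate variables is a suitable $\chi$.

Now take $q=1$, $x=(y,z,\xi)$, no constraints $g,h$, and
$$G(x)=\chi(y)+z^3,\qquad H(x)=\xi.$$
Given $r\in(0,1)$ and $s>0$, choose a point $\hat y$ as above with $\chi(\hat y)=r$, and put $\hat x=(\hat y,0,s+1)$. No base constraint is active at $\hat x$, and $\nabla\Phi(\hat x;c)=0$.

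Feasible points near $\hat x$ satisfy $z^3\le\chi(\hat y)-\chi(y)=o(\|y-\hat y\|^6)$. Hence $\hat x$ is a local minimizer of $\|y-\hat y\|^2-z$, but it is not a KKT point. So GCQ fails at a feasible point of NLP$(c)$ for every corner in $(0,1)\times(0,\infty)$. ◇

### 5.2 Convergence to Strict Local Minimizers

We now choose one scaling in advance and keep it while the relaxation parameter tends to zero.

**Theorem 5.4.** *Let $t_k\downarrow0$. Then almost every $w\in[1,2]^{2q}$ has the following property. If $x^*$ is a strict local minimizer of (1) at which MPEC-CPLD holds, there is a sequence $x^k\to x^*$ such that, for all large $k$,*

*(a) $x^k$ is a local minimizer of NLP$(t_kw)$, and also of $F_{\rho_k}(\cdot;t_kw)$ over $Z$, where $\rho_k=k^2/t_k$;*

*(b) $x^k$ is a KKT point of NLP$(t_kw)$ with $\delta_i^k\le\rho_k$ for all $i$.*

*Proof.* Each strict local minimizer is the unique minimizer in some ball with rational data, so there are at most countably many. It therefore suffices to consider one of them.

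Take $\varepsilon$ and $L$ from Lemma 2.2. Decrease $\varepsilon$ so that $x^*$ is the unique minimizer of $f$ over $X\cap B$, where $B:=B_\varepsilon(x^*)$, and put $S:=Z\cap B$.

If $w$ is uniformly distributed on $[1,2]^{2q}$, then $t_kw$ is uniformly distributed on $[t_k,2t_k]^{2q}$. By Corollary 4.4 with $K=k^2/L$, the function $F_{\rho_k}(\cdot;t_kw)$ fails to be exact on $S$ with probability $O((\ln k)/k^2)$. The Borel–Cantelli lemma, which needs no independence, shows that it is almost surely exact for all large $k$. Almost surely, $W_{\rho_k}$ is also differentiable at $t_kw$ for all $k$.

Fix such a $w$, and let $x^k$ minimize $f$ over the compact set $X(t_kw)\cap B$, which contains $x^*$. Every accumulation point of $\{x^k\}$ lies in $X\cap B$ and has a value of at most $f(x^*)$. Hence $x^k\to x^*$, and $x^k\in\operatorname{int}B$ for all large $k$. Exactness now gives (a). Lemmas 2.2 and 5.1 give (b). □

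Combine Theorem 5.4 with Remark 3.2. For almost every scaling, and among the points at which MPEC-CPLD holds, we obtain
$$\{\text{strict local minimizers}\}\subseteq\{\text{limits of KKT points}\}\subseteq\{\text{M-stationary points}\}.$$
Example 3.3 shows that the first inclusion fails for $w=e$.

The same example has $\delta^k=2/(t_k|w_1-w_2|)$ whenever $w_1\ne w_2$. For the usual update $t_k=t_0\sigma^k$ with $\sigma\in(0,1)$, the bound in (b) is $O(t_k^{-1}\ln^2t_k)$. It is therefore optimal up to the logarithmic factor.

### 5.3 A Deterministic Corner for Polynomial Data

For polynomial data, the random choice can be replaced by a rule that does not depend on the problem. Let $\pi_j$ be the $j$-th prime, and define
$$c_j(t):=t+t^{\sqrt{\pi_j}}\qquad(j=1,\dots,2q).$$
Note that $c(t)=te+o(t)$ as $t\downarrow0$.

**Theorem 5.5.** *If $f,g,h,G,H$ are polynomials, there is a $\bar t>0$ such that statements (a) and (b) of Theorem 5.2 hold for all local minimizers of NLP$(c(t))$ and all $t\in(0,\bar t)$.*

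*Proof.* Let $\mathcal N_0$ be the set of corners for which (a) or (b) fails at some local minimizer. The function $\varphi$ is semialgebraic. Local minimality, GCQ and the KKT conditions can all be expressed by first-order formulas. Hence $\mathcal N_0$ is semialgebraic by the Tarski–Seidenberg theorem [4].

By Theorem 5.2, $\mathcal N_0$ has empty interior. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial [4], which we call $P$.

The polynomial $(t,z)\mapsto P(te+z)$ is nonzero as well. The numbers $1,\sqrt{\pi_1},\dots,\sqrt{\pi_{2q}}$ are linearly independent over $\mathbb Q$. Substituting $z_j=t^{\sqrt{\pi_j}}$ therefore turns distinct monomials into distinct powers of $t$. The lowest power dominates as $t\downarrow0$, so $P(c(t))\ne0$ for all small $t>0$. □

## 6 Final Remarks

The re-entrant corner gives the regularization by Kanzow and Schwartz its M-stationary limits, and it is also the reason why multipliers can be missing. We have shown that the first effect can be kept without the second. If the base system satisfies GCQ, the local minimizers have multipliers for almost every position of the corner. The only change to the method is a rescaling of $G$ and $H$, carried out once. Theorem 4.3 makes no use of the sign constraints, so it applies equally to general constraints of the form $G_i(x)\le r_i$ or $H_i(x)\le s_i$.

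Our results concern minimizers of the regularized problems. They do not assert that a local solver finds these points, and we have not carried out numerical tests. Arbitrary approximate KKT points may still converge to points that are only weakly stationary, as shown in [12]. It would be useful to know whether a solver that enforces the bound $\delta_i\le\rho_k$ from Theorem 5.4 benefits from it in practice.

## References

[1] R. ANDREANI, G. HAESER, M.L. SCHUVERDT, AND P.J.S. SILVA: *Two new weak constraint qualifications and applications*. SIAM Journal on Optimization 22, 2012, pp. 1109–1135.

[2] R. ANDREANI, J.M. MARTÍNEZ, AND M.L. SCHUVERDT: *On the relation between constant positive linear dependence condition and quasinormality constraint qualification*. Journal of Optimization Theory and Applications 125, 2005, pp. 473–485.

[3] R. BEIER AND B. VÖCKING: *Typical properties of winners and losers in discrete optimization*. SIAM Journal on Computing 35, 2006, pp. 855–881.

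[4] J. BOCHNAK, M. COSTE, AND M.-F. ROY: *Real Algebraic Geometry*. Springer, Berlin, 1998.

[5] F.H. CLARKE: *A new approach to Lagrange multipliers*. Mathematics of Operations Research 1, 1976, pp. 165–174.

[6] J.-P. DUSSAULT, M. HADDOU, A. KADRANI, AND T. MIGOT: *On approximate stationary points of the regularized mathematical program with complementarity constraints*. Journal of Optimization Theory and Applications 186, 2020, pp. 504–522.

[7] J.-P. DUSSAULT, M. HADDOU, AND T. MIGOT: *The new butterfly relaxation method for mathematical programs with complementarity constraints*. Preprint, Optimization Online, 2018.

[8] H. GFRERER: *Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints*. SIAM Journal on Optimization 24, 2014, pp. 898–931.

[9] L. GUO, J. ZHANG, AND G.-H. LIN: *New results on constraint qualifications for nonlinear extremum problems and extensions*. Journal of Optimization Theory and Applications 163, 2014, pp. 737–754.

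[10] T. HOHEISEL, C. KANZOW, AND A. SCHWARTZ: *Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints*. Mathematical Programming 137, 2013, pp. 257–288.

[11] C. KANZOW AND A. SCHWARTZ: *A new regularization method for mathematical programs with complementarity constraints with strong convergence properties*. Preprint 296, University of Würzburg, 2010; SIAM Journal on Optimization 23, 2013, pp. 770–798. Numbering follows the preprint.

[12] C. KANZOW AND A. SCHWARTZ: *The price of inexactness: Convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited*. Mathematics of Operations Research 40, 2015, pp. 253–275.

[13] S. LÄMMEL AND V. SHIKHMAN: *Solving mathematical programs with complementarity constraints by disjunctive regularizations*. arXiv:2605.29757, 2026.

[14] K. MULMULEY, U.V. VAZIRANI, AND V.V. VAZIRANI: *Matching is as easy as matrix inversion*. Combinatorica 7, 1987, pp. 105–113.

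[15] D. RALPH AND S.J. WRIGHT: *Some properties of regularization and penalization schemes for MPECs*. Optimization Methods and Software 19, 2004, pp. 527–556.

[16] F. RIESZ: *Sur un théorème de maximum de MM. Hardy et Littlewood*. Journal of the London Mathematical Society 7, 1932, pp. 10–13.

[17] H. SCHEEL AND S. SCHOLTES: *Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity*. Mathematics of Operations Research 25, 2000, pp. 1–22.

[18] S. SCHOLTES: *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*. SIAM Journal on Optimization 11, 2001, pp. 918–936.

[19] S. SCHOLTES AND M. STÖHR: *How stringent is the linear independence assumption for mathematical programs with complementarity constraints?* Mathematics of Operations Research 26, 2001, pp. 851–863.

[20] H. WHITNEY: *A function not constant on a connected set of critical points*. Duke Mathematical Journal 1, 1935, pp. 514–517.
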